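# Distributed Nonconvex Optimization without a Shared Timer: Exponential Convergence up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a hybrid model of distributed optimization in which $N$ agents follow block gradient flows and broadcast their states at most $\tau_{\max}$ apart. The objective is $K$-smooth and satisfies the Polyak-Łojasiewicz (PL) inequality with constant $\beta$. Hendrickson, Hustig-Schultz, Hale and Sanfelice proved global exponential stability with exponent $\beta(1-K\tau_{\max})/(N+1)$ when all agents share one timer and $K\tau_{\max}<1$. We give each agent its own timer and show that stability is then governed by a universal constant $\kappa^*\in(1.89,2)$. If $K\tau_{\max}<\kappa^*$, the exponent is of order $\beta$ and does not depend on $N$. If $K\tau_{\max}>\kappa^*$, some PL objective admits a periodic solution. Thus the classical threshold $2/K$ of gradient descent does not survive arbitrary asynchrony. We prove that it does survive, with arbitrary offsets between timers, when the times between broadcasts vary by at most five percent.

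## 1 Introduction

### 1.1 Motivation

Many multi-agent systems minimize an objective through continuous dynamics while exchanging messages at isolated instants. Hendrickson, Hustig-Schultz, Hale and Sanfelice [1] modeled this as a hybrid system. Each agent moves one block of the decision variable along a partial gradient, evaluated at the most recently communicated values. For smooth PL objectives, their main result [1, Theorem 1] gives global exponential stability with exponent

$$\frac{\beta}{N+1}(1-K\tau_{\max}),\qquad\text{provided that } K\tau_{\max}<1. \tag{1}$$

In that model a single timer triggers every communication, so the whole network must be synchronized. In addition, the exponent (1) deteriorates as agents are added. We ask what holds when the agents keep time independently, and how long they may then wait between broadcasts.

### 1.2 Contributions

We keep the flow dynamics of [1] and its assumptions on the objective, and use one timer per agent. Theorem 1 establishes the following.

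- Global exponential stability holds whenever $K\tau_{\max}<\kappa^*$, where $\kappa^*>1.89$ is a universal constant. The exponent is $c\beta$, with $c$ independent of $N$, the dimension and $\beta$.
- For $K\tau_{\max}\le 3/2$, the exponent can be taken to be $\beta(1-\frac2\pi K\tau_{\max})$. This exceeds (1) by a factor greater than $N+1$.
- The constant $\kappa^*$ cannot be increased, because above it there are PL objectives with periodic solutions. Moreover, $\kappa^*<2$.
- If the times between an agent's broadcasts lie in $[0.95\,\tau_{\max},\tau_{\max}]$, then stability holds for all PL objectives if and only if $K\tau_{\max}<2$.

The constant $\kappa^*$ is defined by a variational problem that involves neither the objective nor $N$. We do not determine its exact value.

### 1.3 Related Work

The closest works are [1] and its strongly convex precursor [2]. With a shared timer, the communicated values are iterates of gradient descent. In that special case, the range $K\tau_{\max}<2$ and an exponent free of $N$ follow from Polyak's analysis [3, 4]. Sharper factors are given in [5] and, exactly for a range of step sizes, in [6]. We claim no improvement of those factors. They do not apply to independent timers, for which the communicated values are no longer gradient descent iterates.

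Partially asynchronous block methods [7] converge linearly under the PL inequality [8]. The model in [8] also permits link-dependent delays, and its step size restriction tightens with the number of agents. Lyapunov functionals for delayed gradients appear in [9], and asynchronously triggered consensus-based methods for convex problems appear in [10, 11]. Sufficient conditions for asynchronously sampled linear systems are given in [12, 13]. To our knowledge, no sharp threshold was known for nonconvex objectives with independent timers.

Several of our tools are borrowed. Bounding a sampling error by Wirtinger's inequality is standard [14]. Our certificates are multipliers in the sense of Zames and Falb [15], which were brought to optimization in [16]. Building cycles by interpolation and cyclic symmetrization follows [17], and the exactness of multiplier tests in unrestricted dimension appears for discrete-time Lur'e systems in [18]. The new ingredients are the sampling inequalities in Lemmas 5 and 6 and the constructions in Propositions 3 and 4.

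### 1.4 Organization

Section 2 states the problem and Section 3 gives the hybrid model. Section 4 develops the main theorem, Section 5 applies it to inaccurate timers, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Statement and Algorithm Overview

**Notation and Terminology.** We write $[N]=\{1,\dots,N\}$. The Euclidean norm is $|\cdot|$, and the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For functions of time, $(S_sg)(t)=g(t+s)$ and $\Delta_s=S_s-I$. The constant $C$ may change from line to line.

### 2.1 Problem Formulation

The agents minimize $L:\mathbb R^n\to\mathbb R$ under the two assumptions of [1].

**Assumption 1.** $L$ is of class $C^2$ and $\nabla L$ is $K$-Lipschitz.

**Assumption 2.** $L$ attains its minimum $L^*$ on a nonempty set $\mathcal X^*$, and $|\nabla L(x)|^2\ge2\beta(L(x)-L^*)$ for all $x$, where $\beta>0$.

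We take $\beta\le K$, which is automatic unless $L$ is constant. Two known results will be used. The first follows from the descent lemma and [4, Theorem 2].

**Lemma 1.** Under Assumptions 1 and 2, for all $x$,
$$|\nabla L(x)|^2\le2K(L(x)-L^*),\qquad \tfrac\beta2|x|_{\mathcal X^*}^2\le L(x)-L^*\le\tfrac K2|x|_{\mathcal X^*}^2 .$$

**Lemma 2** (Wells [19], Le Gruyer [20]). Let $\kappa>0$, and let $f_p\in\mathbb R$ and $g_p\in\mathbb R^n$ be given for each $p$ in a closed subset of $\mathbb R^n$. There is a function on $\mathbb R^n$ with $\kappa$-Lipschitz gradient that has these values and gradients if and only if, for all $p,q$ in the subset,
$$4(f_q-f_p)\le\kappa|q-p|^2-\kappa^{-1}|g_q-g_p|^2+2(g_p+g_q)^\top(q-p). \tag{2}$$

### 2.2 Mathematical Framework

Split $x$ into blocks $x_1,\dots,x_N$. Agent $i$ owns $x_i$, a memory $\eta^i\in\mathbb R^n$ and a timer $\tau_i$. It runs $\dot x_i=-\nabla_iL(\eta^i)$ while the timer counts down. When $\tau_i=0$, it broadcasts $x_i$, every agent stores this value, and $\tau_i$ is reset to any point of $[\tau_{\min},\tau_{\max}]$. Here $0<\tau_{\min}\le\tau_{\max}$. The initial memories and timers are arbitrary.

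## 3 Hybrid System Model

### 3.1 Combined Hybrid System

We use the formalism of [21]. The state is $\xi=(x,\eta^1,\dots,\eta^N,\tau)\in\mathcal X:=\mathbb R^{n(N+1)}\times[0,\tau_{\max}]^N$. The system $\mathcal H$ flows on $\mathcal X$ according to
$$\dot x_i=-\nabla_iL(\eta^i),\qquad\dot\eta^i=0,\qquad\dot\tau_i=-1\qquad(i\in[N]).$$
It can jump when some timer is zero. A jump selects a nonempty set $\mathcal I\subseteq\{i:\tau_i=0\}$ and applies
$$(\eta^k_i)^+=x_i\ \text{ for all }k\in[N],\qquad\tau_i^+\in[\tau_{\min},\tau_{\max}]\qquad(i\in\mathcal I).$$
All other entries are unchanged. The solutions studied in [1] are those with equal timers and $\mathcal I=[N]$ at every jump.

### 3.2 Existence of Solutions

**Lemma 3.** Under Assumption 1, $\mathcal H$ satisfies the hybrid basic conditions. Every maximal solution $\phi$ is defined for arbitrarily large $t$, and $j\le N(1+t/\tau_{\min})$ for all $(t,j)\in\operatorname{dom}\phi$.

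*Proof.* The flow and jump sets are closed, the flow map is continuous, and the jump map is locally bounded with closed graph. From each point of $\mathcal X$ a solution can flow or jump within $\mathcal X$. Broadcasts of one agent are at least $\tau_{\min}$ apart, which bounds $j$. The velocity is constant between jumps, so there is no finite escape. ∎

## 4 Stability Analysis

Until Theorem 1 we normalize $\tau_{\max}=1$. This amounts to replacing $t$ by $t/\tau_{\max}$ and $L$ by $\tau_{\max}L$, which multiplies $K$ and $\beta$ by $\tau_{\max}$. Along a solution we write $v=\dot x$. For $t>1$ all memories have a common value $\eta(t)$, and $v=-\nabla L(\eta)$.

### 4.1 Convergence Set

We study the stability of
$$\mathcal A:=\{\xi\in\mathcal X:\ x=\eta^1=\dots=\eta^N\in\mathcal X^*\}.$$
The set used in [1] allows $x,\eta^1,\dots,\eta^N$ to be different minimizers. The two distances agree when the minimizer is unique, and they agree along every shared-timer solution from its first jump on. With independent timers the larger set is not invariant. For example, take $L=(x_1-x_2)^2$, $x=(1,1)$ and zero memories, and let one agent broadcast.

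**Lemma 4.** Let Assumptions 1 and 2 hold, let $\phi$ be a solution, and put $M_0=|\phi(0,0)|_{\mathcal A}$. There is $x^*\in\mathcal X^*$ such that $|x-x^*|$, $|\eta^i-x^*|$ and $|v|/K$ are all at most $\sqrt2\,e^{Kt}M_0$ at time $t$. Moreover, for $t>1$,
$$|\phi(t,j)|_{\mathcal A}^2\le2(N+1)\Big(|x(t)|_{\mathcal X^*}^2+\int_{t-1}^t|v|^2\Big). \tag{3}$$

*Proof.* See Appendix A.1. ∎

### 4.2 Dissipation Certificates

We will compare $L(\eta(t+s))$ with $L(\eta(t))$ through (2). The right side of (2) is a sum over coordinates, so each agent's timing can be examined separately. This is why our exponents do not depend on $N$.

**Definition 1.** Let $0<\vartheta\le1$. A *scalar $\vartheta$-signal* is a function $v\in L^2(\mathbb R)$ together with a *schedule* $(t_k)_{k\in\mathbb Z}$ whose gaps $h_k=t_{k+1}-t_k$ lie in $[\vartheta,1]$. We let $x$ be a primitive of $v$ and set $\eta=x(t_k)$ on $I_k=[t_k,t_{k+1})$. A *$\vartheta$-signal* is a finite stack of scalar ones, each with its own schedule. For such a signal and $\kappa>0$, put
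$$\gamma_\kappa(t,s)=\kappa|\Delta_s\eta(t)|^2-\kappa^{-1}|\Delta_sv(t)|^2-2\,\Delta_s\eta(t)^\top\big(v(t)+v(t+s)\big),\qquad\Gamma_\kappa(s)=\int_{\mathbb R}\gamma_\kappa(t,s)\,dt .$$

The function $\Gamma_\kappa$ is nondecreasing in $\kappa$, quadratic in $v$, and additive under stacking. Since $\|x-\eta\|\le\|v\|$, we have $\|\Delta_s\eta\|\le(|s|+2)\|v\|$. Thus $\Gamma_\kappa(s)$ is continuous in $v$, uniformly for bounded $s$. It is also continuous in $s$. Completing a square gives
$$\gamma_\kappa(t,s)\ge-\tfrac2\kappa\big(|v(t)|^2+|v(t+s)|^2\big),\qquad\Gamma_\kappa(s)\ge-\tfrac4\kappa\|v\|^2. \tag{4}$$
When $\eta\in L^2$, expanding both sides shows that
$$\Gamma_2(s)=\langle w,u-S_su\rangle,\qquad\text{where }w=2\eta+v,\quad u=2\eta-v. \tag{5}$$

**Definition 2.** A *certificate* for $(\kappa,\vartheta)$ is a probability measure $\nu$ on a compact interval $[-B,B]$, together with a number $c\in(0,1]$, such that every $\vartheta$-signal satisfies
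$$\int\Gamma_\kappa\,d\nu\le-c\|v\|^2. \tag{6}$$
We define
$$\kappa^*:=\sup\{\kappa:\ (\kappa,\vartheta)\text{ has a certificate for every }\vartheta\in(0,1]\}.$$

A certificate remains valid when $\kappa$ is decreased. By additivity and density, it suffices to check (6) for scalar signals with $x$ compactly supported.

**Lemma 5.** Let $\kappa_0=\sqrt{3.575}>1.89$. There is a single pair $(\nu,c)$ that is a certificate for $(\kappa_0,\vartheta)$ for every $\vartheta$.

**Lemma 6.** There are a measure $\nu$ on $[-2,2]$ and an absolute constant $c_0>0$ such that $(\nu,c_0(2-\kappa))$ is a certificate for $(\kappa,0.95)$ for every $\kappa\in(0,2)$.

*Proofs.* See Appendix A.2. ∎

### 4.3 Exponential Bounds

The first bound has an explicit exponent and covers the whole range of [1]. The second applies whenever a certificate exists.

**Proposition 1.** Let Assumptions 1 and 2 hold with $K\le3/2$. There is an absolute constant $C$ such that every solution satisfies
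$$|\phi(t,j)|_{\mathcal A}\le C\sqrt{\frac{(N+1)K}\beta}\,\exp\Big(-\beta\Big(1-\frac{2K}\pi\Big)t\Big)\,|\phi(0,0)|_{\mathcal A}.$$

**Proposition 2.** Let Assumptions 1 and 2 hold with $1\le K<2$. Suppose that $(K,\vartheta)$ has a certificate with constants $B$ and $c$, where $\vartheta<1$ and $\vartheta\le\tau_{\min}$. There is $C$, depending only on $B$ and $c$, such that every solution satisfies
$$|\phi(t,j)|_{\mathcal A}\le C\sqrt{N+1}\,\frac K\beta\,\exp\Big(-\frac{c\beta t}{12(2B+1)}\Big)\,|\phi(0,0)|_{\mathcal A}.$$

*Proofs.* See Appendix A.1. ∎

### 4.4 Periodic Solutions

Let $1/\delta\ge2$ be an integer. A *grid signal* has $v$ constant on each cell $[m\delta,(m+1)\delta)$, and has schedules in $\delta\mathbb Z$ with gaps at most $1$. We also allow *periodic* grid signals, in which $x$ and the schedules have a common integer period. For these, $\Gamma_\kappa$ is defined by integrating over one period, and (5) remains valid.

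A periodic grid signal is *$\kappa$-positive* if $\Gamma_\kappa(s)>0$ for every $s\in\delta\mathbb Z$ that is not a multiple of the period.

**Lemma 7.** Suppose that a $\kappa$-positive signal exists. Then there are $N$, $K<\kappa$, $\beta>0$ and a $C^\infty$ function $L$ satisfying Assumptions 1 and 2 for which $\mathcal H$, with $\tau_{\min}=\delta$, has a periodic solution that stays away from $\mathcal A$.

**Proposition 3.** A $2$-positive signal exists.

**Proposition 4.** If $(\kappa,\vartheta)$ has no certificate, then a $K$-positive signal exists for every $K>\kappa$.

*Proofs.* See Appendix A.3. ∎

### 4.5 Global Exponential Stability

We now undo the normalization and state the main result.

**Theorem 1.** The constant $\kappa^*$ satisfies $1.89<\kappa^*<2$. Under Assumptions 1 and 2, the following hold for $\mathcal H$.

**(a)** If $K\tau_{\max}<\kappa^*$, then $\mathcal A$ is globally exponentially stable. For every solution $\phi$ and all $(t,j)\in\operatorname{dom}\phi$,
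$$|\phi(t,j)|_{\mathcal A}\le C\sqrt{N+1}\,\frac K\beta\,e^{-c\beta t}\,|\phi(0,0)|_{\mathcal A}. \tag{7}$$
The constants $c,C>0$ depend only on $K\tau_{\max}$ and $\tau_{\min}/\tau_{\max}$. They are absolute when $K\tau_{\max}\le1.89$.

**(b)** If $K\tau_{\max}\le3/2$, then (7) holds with $c=1-\frac2\pi K\tau_{\max}$, with $C$ absolute, and with $\sqrt{K/\beta}$ in place of $K/\beta$.

**(c)** If $\tau_{\min}\ge0.95\,\tau_{\max}$, then (7) holds whenever $K\tau_{\max}<2$. Here $c$ is an absolute multiple of $2-K\tau_{\max}$, and $C$ depends only on $K\tau_{\max}$.

**(d)** Both thresholds are sharp. If $K\tau_{\max}>\kappa^*$, there are $N$, $\tau_{\min}$ and a $K$-smooth PL objective with a periodic solution that stays away from $\mathcal A$. If $K\tau_{\max}\ge2$, then for every $N$ and $\tau_{\min}$, convergence fails for some $K$-smooth PL objective.

*Proof.* Normalize $\tau_{\max}=1$. Lemma 5 gives $\kappa^*>1.89$. Proposition 3 and Lemma 7 give a periodic solution for some $K'\in[1,2)$ and $\tau_{\min}=\delta<1$. By Proposition 2, $(K',\delta)$ has no certificate, so $\kappa^*\le K'<2$.

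Part (b) is Proposition 1, which also gives (a) and (c) for $K\le3/2$. For larger $K$, part (a) follows from Proposition 2 with $\vartheta=\tau_{\min}/2$. Its constants are absolute for $K\le1.89$ by Lemma 5. Part (c) follows from Proposition 2 and Lemma 6.

For (d), choose $\kappa\in(\kappa^*,K)$. Some pair $(\kappa,\vartheta)$ has no certificate, so Proposition 4 and Lemma 7 apply. Finally, if $K\ge2$, take $L=\frac K2|x|^2$ and let all agents broadcast at the integers. Then $x(k)=(1-K)^kx(0)$. ∎

The order $\beta$ of the exponent is optimal. For $L=\frac\beta2|x|^2$ and $\beta\tau_{\max}\le1/2$, simultaneous periodic broadcasts give the exponent $-\tau_{\max}^{-1}\log(1-\beta\tau_{\max})=\beta(1+O(\beta\tau_{\max}))$. In particular, the exponent in (b) is asymptotically exact as $K\tau_{\max}\to0$.

## 5 Robustness to Timing Errors

Small errors in the shared timer are treated in [1, Theorem 2], which gives convergence to a neighborhood of the minimizers when $\mathcal X^*$ is compact. Theorem 1 allows a different error for each agent and gives exact convergence without compactness.

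**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose that timer $i$ evolves in $[0,b_i]$ with $\dot\tau_i=-\omega_i<0$ and is reset into $[a_i,b_i]$, where $0<a_i\le b_i$. Then Theorem 1(a)–(c) hold with $\tau_{\min}=\min_ia_i/\omega_i$ and $\tau_{\max}=\max_ib_i/\omega_i$, distances being measured in the variables $(x,\eta^1,\dots,\eta^N)$.

*Proof.* Dividing $\tau_i$ by $\omega_i$ turns each solution into a solution of $\mathcal H$ with these parameters. ∎

## 6 Conclusion

The hybrid algorithm of [1] does not need a shared timer. With independent timers it converges at an exponential rate free of $N$ up to the threshold at which periodic solutions appear. That threshold is $\kappa^*/K<2/K$ for arbitrary timers and exactly $2/K$ for nearly periodic ones. The value of $\kappa^*$, the behavior at $K\tau_{\max}=\kappa^*$, and the smallest ratio that can replace $0.95$ remain open.

## A Appendix

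Throughout the Appendix, $\tau_{\max}=1$.

### A.1 Proofs for Sections 4.1 and 4.3

**Proof of Lemma 4.** Choose $x^*\in\mathcal X^*$ with $M_0^2=|x(0)-x^*|^2+\sum_i|\eta^i(0)-x^*|^2$, and set
$$m(t)=|x(0)-x^*|+\Big(\sum_i|\eta^i(0)-x^*|^2\Big)^{1/2}+\int_0^t|v| .$$
Let $\tilde\eta_k$ be the last value broadcast by agent $k$, or $x_k^*$ if there has been none. Then $|\eta^i-\tilde\eta|\le|\eta^i(0)-x^*|$. By Minkowski's inequality, $|\tilde\eta-x^*|\le|x(0)-x^*|+\int_0^t|v|$. Hence $|x-x^*|$ and $|\eta^i-x^*|$ are at most $m$, and
$$\dot m=|v|\le|\nabla L(\tilde\eta)|+K\Big(\sum_i|\eta^i-\tilde\eta|^2\Big)^{1/2}\le Km .$$
Since $m(0)\le\sqrt2M_0$, the first claim follows.

For $t>1$, each block $\eta^i_k$ equals $x_k(t')$ for some $t'\in[t-1,t]$. Thus $|\eta^i-x(t)|^2\le\int_{t-1}^t|v|^2$, which gives (3). ∎

Lemma 4 proves Propositions 1 and 2 for $t\le2$, so only $t>2$ needs attention below.

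**Proof of Proposition 1.** Put $a=2K/\pi$, $\rho=\beta(1-a)$ and $\theta=a/(1-a+a^2)$. Since $a\le3/\pi$, the number $\theta$ is bounded by an absolute constant less than $1$. Also $1/(1+\theta)\ge1-a$ and $\rho\le\frac\pi2a(1-a)$.

Consider an interval that starts at a broadcast of agent $i$ and ends no later than its next one. The function $g=e^{\rho t}(x_i-\eta_i)$ vanishes at the left endpoint. Wirtinger's inequality on this interval gives
$$\tfrac\pi2\|g\|\le\|\dot g\|\le\|e^{\rho t}v_i\|+\rho\|g\|,$$
so $K\|g\|\le\theta\|e^{\rho t}v_i\|$.

Let $G=\nabla L(x)$, so that $|G+v|\le K|x-\eta|$ for $t>1$. Summing the squared bound over intervals and agents yields
$$\int_1^te^{2\rho s}|G+v|^2\,ds\le\theta^2\int_0^te^{2\rho s}|v|^2\,ds. \tag{8}$$
For $V=L(x)-L^*$, we have the identity
$$\dot V=G^\top v=-\frac{|G|^2}{1+\theta}-\frac{1-\theta^2}{2\theta}\Big|v+\frac G{1+\theta}\Big|^2+\frac{|G+v|^2-\theta^2|v|^2}{2\theta}.$$
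The first term is at most $-2\rho V$ by the PL inequality. Multiply by $e^{2\rho t}$, integrate, and use (8) and Lemma 4:
$$e^{2\rho t}V(t)+\frac{1-\theta^2}{2\theta}\int_1^te^{2\rho s}\Big|v+\frac G{1+\theta}\Big|^2ds\le e^{2\rho}V(1)+\frac\theta2\int_0^1e^{2\rho s}|v|^2ds\le CKM_0^2 .$$
Since $|G|^2\le2KV$, this also gives $\int_{t-1}^t|v|^2\le Ce^{-2\rho t}M_0^2$. The result follows from $|x|_{\mathcal X^*}^2\le2V/\beta$ and (3). ∎

**Proof of Proposition 2.** We may take the solution to be maximal. Put $\ell(t)=L(\eta(t))-L^*$ and $b=2B+1$. For $t>1$ we have $2\beta\ell\le|v|^2\le2K\ell$. We claim that
$$\mathcal E(T):=\int_T^\infty\ell\ \le\ \frac6{c\beta}\int_T^{T+b}\ell\qquad(T\ge1). \tag{9}$$

Assume first that $\ell$ is integrable. Consider the $\vartheta$-signal $v\mathbf 1_{[T,\infty)}$, in which each coordinate carries its agent's broadcast times, extended backward by unit gaps. Its held primitive can be taken to agree with $\eta$ from time $T+1$ on.

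Let $T'=T+1+B$ and $|s|\le B$. For $t\ge T'$, inequality (2) gives $\gamma_K(t,s)\ge4(\ell(t+s)-\ell(t))$. For $t<T'$ we use (4). Therefore
$$\Gamma_K(s)\ge-4\int_{T'}^{T'+B}\ell-\frac4K\int_T^{T'+B}|v|^2\ge-12\int_T^{T+b}\ell .$$
On the other hand, (6) gives $\int\Gamma_K\,d\nu\le-2c\beta\,\mathcal E(T)$. This proves (9).

In general, fix $T''>T+b$ and keep each agent's broadcasts up to its first one after $T''$. Because $\vartheta<1$, every sufficiently long interval can be divided into gaps in $[\vartheta,1]$. We can therefore continue the schedules so that eventually all agents broadcast together at unit intervals. The modified solution is then gradient descent with unit step, and each step multiplies $\ell$ by at most $1-\beta(2-K)<1$. So (9) holds for the modified solution, which agrees with the original on $[0,T'']$. Letting $T''\to\infty$ proves the claim.

By (9), $\mathcal E(T+b)\le(1-c\beta/6)\mathcal E(T)$. By (9) and Lemma 4, $\mathcal E(1)\le C(K/\beta)M_0^2$. Hence
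$$\mathcal E(t)\le C(K/\beta)e^{-c\beta t/(6b)}M_0^2 .$$
For $t>2$ and $t'\in[t,t+1]$, we have $|x(t)-\eta(t')|^2\le\int_{t-1}^{t+1}|v|^2\le2K\mathcal E(t-1)$ and $|\eta(t')|_{\mathcal X^*}^2\le2\ell(t')/\beta$. Averaging over $t'$ gives $|x(t)|_{\mathcal X^*}^2\le C\mathcal E(t-1)/\beta$. Now apply (3) and $K\ge1$. ∎

### A.2 Proofs for Section 4.2

In this subsection the signal is scalar and $x$ has compact support. Let $\bar v_k$ be the mean of $v$ on $I_k$, let $\bar v$ be the corresponding step function, and put $r=v-\bar v$. Then $r$ is orthogonal to all functions that are constant on each $I_k$. It has a primitive $R$ that vanishes at every $t_k$, so $\|R\|\le\|r\|/\pi$.

**Proof of Lemma 5.** Put $a=5/4$, $b=11/10$, $\alpha=13/16$ and $\lambda=\sqrt{b/\alpha}$. Then $\kappa_0^2=4\alpha b$ and $\kappa_0\lambda=2b$. For $y\in H^1(\mathbb R)$, define
$$\mathcal J(y)=-\langle v,\dot y\rangle+\alpha\|\dot y\|^2+b\|y-\eta\|^2 .$$

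*Step 1: $\mathcal J$ dominates an average of $\Gamma_{\kappa_0}$.* With the unitary Fourier transform,
$$\Gamma_\kappa(s)=\int\Big[\tfrac2\kappa(1-\cos\omega s)\big(\kappa^2|\hat\eta|^2-|\hat v|^2\big)+4\sin(\omega s)\operatorname{Re}\big(\mathrm i\,\overline{\hat\eta}\,\hat v\big)\Big]d\omega .$$
Minimizing the Fourier integrand of $\mathcal J$ over $\hat y(\omega)$ gives
$$\mathcal J(y)\ge\int\frac{\frac{\omega^2}4\big(\kappa_0^2|\hat\eta|^2-|\hat v|^2\big)+b\,\omega\operatorname{Re}\big(\mathrm i\,\overline{\hat\eta}\,\hat v\big)}{\alpha(\lambda^2+\omega^2)}\,d\omega=\frac{\kappa_0}{8\alpha}\int_0^\infty\Gamma_{\kappa_0}(s)\,\lambda e^{-\lambda s}ds. \tag{10}$$

*Step 2: a path with negative cost.* We construct $y^0$ recursively. It is continuous, zero at early times, and has constant slope $p_k$ on $I_k$. With $z_k=y^0(t_k)-x(t_k)$, we have $z_{k+1}=z_k+h_k(p_k-\bar v_k)$.

The contribution of $I_k$ to $\mathcal J(y^0)$, plus $a(z_{k+1}^2-z_k^2)$, equals $h_k\mathcal F_{h_k}(p_k,z_k,\bar v_k)$. Here, with $d=p-\bar v$,
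$$\begin{aligned}\mathcal F_h&=-\bar vp+\alpha p^2+b\big(z^2+hzp+\tfrac13h^2p^2\big)+a(2zd+hd^2)\\&=b\Big(z+\frac{hp}2+\frac{ad}b\Big)^2-\frac{a(a-bh)}b\Big(d-\frac{b(1-ah)}{2a(a-bh)}p\Big)^2+\sigma(h)p^2,\end{aligned}$$
where
$$\sigma(h)=\alpha-1+\frac{bh^2}{12}+\frac{b(1-ah)^2}{4a(a-bh)}.$$
The function $\sigma$ is convex on $[0,1]$, with $\sigma(0)=-0.0115$ and $\sigma(1)=-1/240$. Thus $\mathcal F_h$ has one positive and two negative eigenvalues for every $h\in[0,1]$.

For fixed $(z,\bar v)$, the coefficient of $p^2$ in $\mathcal F_h$ is at least $\alpha$. Hence $\min_p\mathcal F_h$ is a negative definite form in $(z,\bar v)$. By compactness of $[0,1]$, it is at most $-c_1(z^2+\bar v^2)$ for an absolute $c_1>0$. We let $p_k$ be the minimizer, so that $|p_k|\le C(|z_k|+|\bar v_k|)$.

Now sum over $k$. The terms $az_k^2$ telescope, and the contribution of $I_k$ to $\mathcal J(y^0)$ is at least $-h_k\bar v_k^2/(4\alpha)$. It follows that $\sum_kh_kz_k^2\le C\|\bar v\|^2$, and then
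$$\|\dot y^0\|+\|y^0-\eta\|\le C\|\bar v\|,\qquad\mathcal J(y^0)\le-c_1\|\bar v\|^2 .$$
Consequently, for a small absolute $\varepsilon>0$ and an absolute $c_2>0$,
$$\mathcal J(y^0+\varepsilon R)\le-c_1\|\bar v\|^2-\varepsilon\|r\|^2+C\varepsilon\|\bar v\|\|r\|+C\varepsilon^2\|r\|^2\le-c_2\|v\|^2 .$$

By (10), the exponential measure satisfies (6) with an absolute constant. By (4), restricting it to $[0,B]$ increases the integral by at most $4\kappa_0^{-1}e^{-\lambda B}\|v\|^2$. Taking $B$ large and normalizing gives the certificate. ∎

**Proof of Lemma 6.** Write $S=S_1$, $\Delta=\Delta_1$ and $W=\int_0^1S_s\,ds$. The operator $E=W^*W$ is convolution with $(1-|s|)_+$. Put $F=\frac12(I+E)$, and define the probability measure $\nu$ by
$$\int S_s\,\nu(ds)=\tfrac12F(I+S).$$
It is supported in $[-1,2]$. It has an atom of mass $1/4$ at $1$, and its continuous part has density $1/4$ on $[0,1]$. The main task is to show that $Q:=\int\Gamma_2\,d\nu\le0$.

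*Step 1: an identity for $Q$.* Let $\epsilon=1/20$ and $\epsilon_k=1-h_k\le\epsilon$. Put $H_k=[t_k-\epsilon_k,t_k)\subset I_{k-1}$, and define
$$D=\sum_kh_k\epsilon_k\bar v_k^2,\qquad q=\sum_k\bar v_k\big(\epsilon_k\mathbf 1_{I_k}-h_k\mathbf 1_{H_k}\big).$$
Telescoping $x(t_k)^2$ gives $2\langle\eta,v\rangle=-\sum_kh_k^2\bar v_k^2$. Also $\Delta\eta=\sum_kh_k\bar v_k\mathbf 1_{H_k\cup I_k}=\bar v-q$. With $w$ from (5), these two facts give
$$\langle w,v\rangle=\|r\|^2+D,\qquad(I+S)v=\Delta w+2r+2q .$$
Insert them in $Q=\langle w,(I-\frac12F(I+S))(w-2v)\rangle$, and use $\langle w,F\Delta w\rangle=-\frac12\langle\Delta w,F\Delta w\rangle$. The result is
$$Q=\langle w,(I-F)w\rangle-\tfrac14\langle\Delta w,F\Delta w\rangle+2\langle Fw,r+q\rangle-2\|r\|^2-2D .$$
Write $w=\bar w+r$, where $\bar w=2\eta+\bar v$ has the constant value $\bar w_k$ on $I_k$. Since $\langle w,r\rangle=\|r\|^2$, we obtain
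$$\begin{aligned}Q={}&\tfrac12\langle\bar w,(I-E)\bar w\rangle-\tfrac12\langle r,(I-E)r\rangle-\tfrac18\|\Delta\bar w+\Delta r\|^2\\&+\langle w,q\rangle+\langle Ew,q\rangle-\tfrac18\|W\Delta w\|^2-2D .\end{aligned}\tag{11}$$

*Step 2: five estimates.* Let $J_k=\bar w_k-\bar w_{k-1}$, $X=(\sum_kJ_k^2)^{1/2}$ and $Y=\|r\|$.

(i) For $0\le s\le1$,
$$\|\Delta_s\bar w\|^2=sX^2+2\sum_kJ_kJ_{k+1}(s-h_k)_+ .$$
Hence $\|\Delta\bar w\|^2\ge(1-2\epsilon)X^2$, and
$$\langle\bar w,(I-E)\bar w\rangle=\int_0^1(1-s)\|\Delta_s\bar w\|^2ds\le\tfrac16(1+2\epsilon^3)X^2 .$$

(ii) We have $\langle\Delta\bar w,\Delta r\rangle=-\langle(S+S^{-1})\bar w,r\rangle$. On $I_k$,
$$(S+S^{-1})\bar w=\bar w_{k+1}+\bar w_{k-1}+J_{k+2}\mathbf 1_{H_{k+1}}-J_{k-1}\mathbf 1_{[t_k,t_k+\epsilon_{k-1})}.$$
The two short intervals are disjoint, so $|\langle\Delta\bar w,\Delta r\rangle|\le\sqrt{2\epsilon}\,XY$.

(iii) For all $\omega$, we have $|e^{\mathrm i\omega}-1|^2(1-\omega^2/4)\le\omega^2(1-\omega^2/4)_+\le1$. By Plancherel's theorem, $\|Wr\|^2-\frac14\|\Delta r\|^2\le\|R\|^2$. Thus
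$$\tfrac12\langle r,(I-E)r\rangle+\tfrac18\|\Delta r\|^2\ge\tfrac12(1-\pi^{-2})Y^2\ge0.449\,Y^2 .$$

(iv) By the Cauchy–Schwarz inequality,
$$\langle w,q\rangle=\sum_kh_k\bar v_k\Big(\epsilon_kJ_k-\int_{H_k}r\Big)\le\sqrt D\,\big(\sqrt\epsilon X+Y\big).$$

(v) The compactly supported primitive of $q$ is a sum of tent functions. The $k$-th has base $H_k\cup I_k$, of length $1$, and height $h_k\epsilon_k|\bar v_k|$. At most two overlap at any point, so the squared norm of the primitive is at most $2\epsilon D/3=D/30$. Since $\|(Ew)'\|=\|W\Delta w\|$, integration by parts gives
$$\langle Ew,q\rangle-\tfrac18\|W\Delta w\|^2\le D/15 .$$

Substitute (i)–(v) in (11), and use $Z\sqrt D-\frac{29}{15}D\le0.13\,Z^2$ with $Z=\sqrt\epsilon X+Y$. This gives
$$\begin{aligned}Q&\le\Big(\frac{1+2\epsilon^3}{12}-\frac{1-2\epsilon}8\Big)X^2+\frac{\sqrt{2\epsilon}}4XY-0.449\,Y^2+0.13\big(\sqrt\epsilon X+Y\big)^2\\&\le-0.022\,X^2+0.14\,XY-0.31\,Y^2 .\end{aligned}$$
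The last form is nonpositive because $0.14^2<4(0.022)(0.31)$.

*Step 3: strictness for $\kappa<2$.* By definition,
$$\Gamma_\kappa(s)\le\Gamma_2(s)-\tfrac{2-\kappa}4\big(\|\Delta_s\eta\|^2+\|\Delta_sv\|^2\big).$$
The number $\Delta\eta(t)$ is the integral of $v$ over a subinterval of $[t-1,t+1]$ of length at least $0.95$. Therefore
$$0.95\,|v(t)|\le|\Delta\eta(t)|+\int_{-1}^1|\Delta_sv(t)|\,ds,$$
and so $\|v\|^2\le C\big(\|\Delta\eta\|^2+\int_0^1\|\Delta_sv\|^2ds\big)$. Integrating the bound on $\Gamma_\kappa$ against $\nu$ completes the proof. ∎

### A.3 Proofs for Section 4.4

**Proof of Lemma 7.** *Step 1: interpolation.* Stack all the grid shifts of the signal over one period. Let $p_m$ and $g_m$ be the values of $\eta$ and $-v$ for this stack on the $m$-th cell of a period. For $m\ne m'$, the right side of (2) at $(p_m,p_{m'})$ equals $\Gamma_\kappa((m'-m)\delta)/\delta>0$. In particular, the $p_m$ are distinct. The $g_m$ have a common norm, which is nonzero because $v\not\equiv0$.

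These finitely many inequalities remain true for some $\kappa_1<\kappa$. Assign the value $0$ and the gradient $g_m$ to $p_m$, and assign zero value and gradient to all points outside a large open ball. These data satisfy (2) with constant $\kappa_1$, so Lemma 2 provides a compactly supported interpolant. Mollify it, and restore the gradients at the $p_m$ by adding small affine functions multiplied by fixed, disjointly supported bumps. We obtain $f\in C_c^\infty$ with $\nabla f(p_m)=g_m$ and $\sup|\nabla^2f|<\kappa$ in operator norm.

*Step 2: removing critical points.* Choose $\psi\in C_c^\infty$ equal to $1$ near each $p_m$ and supported in $\{\nabla f\ne0\}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. With one extra scalar variable $y$, put
$$U(x,y)=\chi(\varepsilon^2y)f(x)+\varepsilon y-\varepsilon\psi(x)\,y\chi(y).$$
For small $\varepsilon>0$ we have $\sup|\nabla^2U|<\kappa$ and $\nabla U(p_m,0)=(g_m,0)$. On $\operatorname{supp}\psi\times[-2,2]$, the vector $\nabla_xU=\nabla f+O(\varepsilon)$ is bounded away from zero. Elsewhere, $\partial_yU=\varepsilon+O(\varepsilon^2)$. Hence $\inf|\nabla U|>0$. Moreover, $U=\varepsilon y$ outside a compact set $\mathcal K$ that contains the points $(p_m,0)$.

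*Step 3: the PL inequality.* Take $M>\max_{\mathcal K}|U|$. Choose a smooth $\Phi$ with $\Phi'=1$ on $[-M,M]$, with $0\le\Phi''\le\frac12$ everywhere, and with $\Phi''=\frac12$ outside $[-M-1,M+1]$. It has one critical point, which lies to the left of $-M-1$. It is quadratic near that point and near $\pm\infty$, so it satisfies a PL inequality.

Since $U$ is onto $\mathbb R$ and $\inf|\nabla U|>0$, the function $L=\Phi\circ U$ satisfies Assumption 2. Its Hessian equals $\nabla^2U$ on $\mathcal K$ and has norm at most $\varepsilon^2/2$ elsewhere. Also $\nabla L(p_m,0)=(g_m,0)\ne0$. Give each coordinate to one agent. The stacked signal, together with $y\equiv0$ broadcast at the integers, is the required periodic solution. ∎

The remaining two proofs share two devices.

*The pulse.* This is the signal $v=\mathbf 1_{[0,1)}$ with the integer schedule. Its $\eta$ is $\mathbf 1_{[1,\infty)}$, so its function $\Gamma_\kappa$ is
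$$\Pi_\kappa(s)=\kappa|s|-2\big(\kappa^{-1}+\operatorname{sgn}s\big)\min\{|s|,1\}. \tag{12}$$

*Periodization.* Consider a grid signal for which $v$ vanishes and $\eta$ is constant on each side of $[0,A]$. For an integer $P>A$, form $\sum_{k\in\mathbb Z}(-1)^kv(\cdot-kP)$, sampling at every grid point between the copies. This is a $2P$-periodic grid signal. For $|s|\le P-A$ the copies do not interact, so its $\Gamma_\kappa(s)$ is twice the original.

Suppose in addition that one component is a nonzero multiple of the pulse. Then the periodized $\Gamma_\kappa$ tends to infinity uniformly on $P-A\le|s|\le P$ as $P\to\infty$. Indeed, over one period the norm of $\Delta_s\eta$ diverges while the norm of $v$ stays fixed.

**Proof of Proposition 3.** We stack three kinds of signals. Let $\operatorname{sq}(t)=(-1)^{\lfloor t\rfloor}$.

*Step 1: alternating long and short gaps.* Let $1/\epsilon\ge2$ be an integer and put $T=1+\epsilon$. Use the schedule $\{0,\epsilon\}+T\mathbb Z$. Define $x$ by $x(0)=\frac12-\epsilon$, $x(t+T)=-x(t)$, and the first row of the table below. The other two rows follow from (5).

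| | $[0,\epsilon)$ | $[\epsilon,1)$ | $[1,T)$ |
|---|---|---|---|
| $v$ | $1$ | $-1$ | $0$ |
| $w$ | $2-2\epsilon$ | $0$ | $1$ |
| $u$ | $-2\epsilon$ | $2$ | $1$ |

By (5), $\Gamma_2(s)$ is a positive multiple of $Z_\epsilon(0)-Z_\epsilon(s)$, where
$$Z_\epsilon(s)=\frac{2-2\epsilon}\epsilon\int_s^{s+\epsilon}u-\frac1\epsilon\int_{s-\epsilon}^su .$$
This function is continuous, with $|Z_\epsilon|\le6$ and $Z_\epsilon(0)=(1-2\epsilon)^2$.

As $\epsilon\to0$, we have $Z_\epsilon(s)\to2\operatorname{sq}(s)$ for $s\notin\mathbb Z$. For an integer $k$, we use $u(t+k)=(-1)^ku(t-k\epsilon)$ to find
$$Z_\epsilon(k)\to(-1)^k(2u_{-k}-u_{-k-1}).$$
Here $u_m$ is the limiting value of $u$ on $[m\epsilon,(m+1)\epsilon)$. It equals $-2$ for $m\le-2$, $-1$ for $m=-1$, $0$ for $m=0$, and $2$ for $m\ge1$. Thus the limit of $Z_\epsilon(0)-Z_\epsilon(k)$ is $1$ at $k=1$, is $3$ at $k=2$, and is at least $-1$ at every integer.

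*Step 2: adding the pulse and averaging.* Put
$$G_\epsilon(s)=Z_\epsilon(0)-Z_\epsilon(s)+\tfrac12\Pi_2(s).$$
By (12), $\Pi_2(s)\ge\max\{-1,2|s|-3\}$, and $\Pi_2\ge3$ at the negative integers. Consider the quantities
$$G_\epsilon(k)\quad(k\in\mathbb Z\setminus\{0\}),\qquad G_\epsilon(s)+G_\epsilon(s')\quad(s-s'\text{ an odd integer}). \tag{13}$$
By Step 1 and $G_\epsilon(0)=0$, each of them has a limit of at least $1/2$. Also $G_\epsilon\ge-7$ everywhere and $G_\epsilon(s)\ge8$ for $|s|\ge16$. So each is at least $1$ if one of its arguments lies outside $[-16,16]$.

The remaining arguments form a compact set. On it, the quantities (13), truncated above at $1/2$, are continuous and converge boundedly and pointwise to $1/2$. They therefore converge weakly in the space of continuous functions. By Mazur's lemma, there is a finite convex combination $G$ of the $G_\epsilon$ for which all the quantities (13) are at least $1/4$.

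Choose a grid $\delta\mathbb Z$ that contains $1$ and every $\epsilon$ used. Let $P$ be a large integer that is a multiple of every $1+\epsilon$ used, and periodize the pulse. Scaling and stacking gives a $2P$-periodic grid signal whose $\Gamma_2$ equals $G$ for $|s|\le P-1$ and is at least $8$ for $P-1\le|s|\le P$. Call this periodic function $\widetilde G$.

*Step 3: correcting the noninteger lags.* For noninteger grid points $s$, put
$$\mu(s)=\min_{k\in\mathbb Z}\widetilde G(s+2k),\qquad\Lambda(s)=\tfrac12\big(\mu(s+1)-\mu(s)\big).$$
Set $\Lambda=0$ at the integers and interpolate linearly, so that $\Lambda(s+1)=-\Lambda(s)$. By Step 2, $\mu(s)+\mu(s+1)\ge1/4$. Hence $\widetilde G+\Lambda\ge1/8$ at every grid point outside $2P\mathbb Z$.

It remains to realize $\Lambda$ approximately. Define $r(t)=\frac14\Lambda'(1-t)$ on $(0,1)$ and $r(t+1)=-r(t)$. Then $\int_0^1r=0$. Take the integer schedule, with $v=-M\operatorname{sq}+r/M$ and $x(0)=M/2$. This gives $w=r/M$ and $u=2M\operatorname{sq}-r/M$, so
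$$\int_0^1w\,(u-S_su)=-2\int_0^1r\,S_s\!\operatorname{sq}+O(M^{-2}).$$
The main term changes sign under $s\mapsto s+1$, and for $s\in[0,1]$ it equals $4\int_{1-s}^1r=\Lambda(s)$. Scale this signal by $(2P)^{-1/2}$ and add it to the stack. For large $M$, the result is $2$-positive. ∎

**Proof of Proposition 4.** By Lemma 5, $K>\kappa>1.89$. Let $B\ge2$, and let $1/\delta$ be a large integer. Constants may depend on $\kappa$, $K$ and $\vartheta$, but not on $\delta$. In Steps 1 and 2 they do not depend on $B$ either.

*Step 1: separation.* The restrictions to $[-2B,2B]$ of the functions $\Gamma_\kappa$ of $\vartheta$-signals with $\|v\|=1$ form a convex set, by stacking. This set meets the open convex set of continuous functions greater than $-\delta^2$. Otherwise, the Hahn–Banach theorem would give a probability measure with $\int\Gamma_\kappa\,d\nu\le-\delta^2\|v\|^2$ for all $\vartheta$-signals, which is a certificate.

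So some $\vartheta$-signal has $\|v\|=1$ and $\Gamma_\kappa>-\delta^2$ on $[-2B,2B]$. By density we may take $v$ continuous and compactly supported.

Let $d_k=\int_{I_k}v$ and $\Sigma=\sum d_k^2\le1$, where sums also run over the components. Then $\|\Delta_s\eta\|^2=|s|\Sigma$ for $|s|\le\vartheta$, and $\|\Delta_s\eta\|^2\le C|s|\Sigma$ for $|s|\le1$. The cross term in $\Gamma_\kappa$ is $-2\langle(S_s-S_{-s})\eta,v\rangle$, which is odd in $s$. Adding $\Gamma_\kappa(s)$ and $\Gamma_\kappa(-s)$ therefore gives
$$\|\Delta_sv\|^2\le C\big(|s|\Sigma+\delta^2\big)\qquad(|s|\le1). \tag{14}$$
Splitting $v$ into its mean and fluctuation on each $I_k$ gives
$$1=\|v\|^2\le\vartheta^{-1}\Big(\Sigma+\int_0^1\|\Delta_sv\|^2ds\Big).$$
Together with (14), this shows that $\Sigma$ is bounded below by a positive constant for small $\delta$.

*Step 2: creating a margin.* Fix $\lambda\in[\frac12,1)$ with $\kappa/\lambda<K$ and $2(\lambda^{-1}-1)\le\vartheta$. Consider the compressed signal $\lambda^{-1/2}v(t/\lambda)$, with schedules $(\lambda t_k)$. Its function $\Gamma_{\kappa/\lambda}(s)$ equals $\lambda\Gamma_\kappa(s/\lambda)$, computed for the original signal. For $|s|\le2$, the original signal also satisfies
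$$\|\Delta_s\eta\|+\|\Delta_{s/\lambda}\eta\|\ge\|\Delta_{s/\lambda-s}\eta\|=\sqrt{(\lambda^{-1}-1)|s|\Sigma}.$$
Stack the two signals, and use $\Gamma_K\ge\Gamma_{\kappa/\lambda}+(K-\kappa/\lambda)\|\Delta_s\eta\|^2$. We obtain a $(\vartheta/2)$-signal, again denoted $v$, with $\|v\|^2=2$ and
$$\Gamma_K(s)\ge c_1|s|\,\mathbf 1_{\{|s|\le2\}}-2\delta^2\quad(|s|\le B),\qquad\|\Delta_sv\|^2\le C(|s|+\delta^2). \tag{15}$$
The constant $c_1>0$ does not depend on $B$. We now fix $B=2+112/c_1$.

*Step 3: moving to the grid.* For $\theta\in[0,\delta)$, put $v^\theta(t)=v(\theta+\delta\lfloor t/\delta\rfloor)$, and define $\eta^\theta$ in the same way. For $s\in\delta\mathbb Z$, evaluate any of the three terms of $\Gamma_K(s)$ on $(\eta^\theta,v^\theta)$. Its average over $\theta$ is the same term for $(\eta,v)$.

Each component of $\eta^\theta$ equals $x(t_k)$ on $I_k^\theta=[t_k^\theta,t_{k+1}^\theta)$, where $t_k^\theta=\delta\lceil(t_k-\theta)/\delta\rceil$. These intervals have lengths in $[\vartheta/4,1]$. Put
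$$a_k=d_k-\int_{I_k^\theta}v^\theta,\qquad z=a_k/|I_k^\theta|\ \text{ on }I_k^\theta .$$
Then $v^\theta+z$ is a compactly supported grid signal whose held primitive is $\eta^\theta$.

The endpoints of $I_k^\theta+\theta$ are within $\delta$ of those of $I_k$, so
$$\sum a_k^2\le C\big(\delta+\|v^\theta-S_\theta v\|^2\big).$$
The average of the last squared norm over $\theta$ is $\delta^{-1}\int_0^\delta\|\Delta_sv\|^2ds\le C\delta$. Hence $\sum a_k^2$ has average at most $C\delta$.

Since $z$ is constant on intervals of length at least $\vartheta/4$, for $|s|\le B$ we have $\|\Delta_sz\|^2\le C|s|\sum a_k^2$ and
$$\big|\langle\Delta_s\eta^\theta,z+S_sz\rangle\big|=\Big|\sum d_k\int_{t_{k+1}^\theta-s}^{t_{k+1}^\theta+s}z\Big|\le C|s|\Big(\sum a_k^2\Big)^{1/2}.$$
By (15) and the Cauchy–Schwarz inequality, adding $z$ changes the averaged $\Gamma_K(s)$ by at most $C\sqrt\delta\,|s|$ at grid points with $\delta\le|s|\le B$. For small $\delta$, the average of $\|v^\theta+z\|^2$ is at most $3$.

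Only finitely many averages are involved, so they are attained by a finite convex combination of values of $\theta$. Stacking gives a compactly supported grid signal with $\|v\|^2\le3$ and
$$\Gamma_K(s)\ge\big(c_1\mathbf 1_{\{|s|\le2\}}-C\sqrt\delta\big)|s|\qquad(s\in\delta\mathbb Z,\ |s|\le B).$$
By (4), this signal also satisfies $\Gamma_K\ge-7$ everywhere.

*Step 4: large lags.* Since $K>1.89$, formula (12) gives $\Pi_K(s)\ge-2|s|$ for all $s$, and $\Pi_K(s)\ge|s|/4$ for $|s|\ge2$. Add to the stack a pulse scaled to contribute $\frac{c_1}4\Pi_K$. At grid points, the total is then at least

- $(c_1/2-C\sqrt\delta)|s|$ for $|s|\le2$,
- $(c_1/16-C\sqrt\delta)|s|$ for $2<|s|\le B$,
- $c_1|s|/16-7$ for $|s|>B$.

For small $\delta$, it is positive at every nonzero grid point. Periodizing with a large $P$ gives a $K$-positive signal. ∎
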